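# Finite Difference Solution of Nonsmooth Optimal Control Problems and the Gauss Circle Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The five-point scheme for constrained optimal control of $-\Delta y+\lambda\max(0,y)=u+g$ on the unit square is studied, with $C^2$ data and a smoothing parameter $\epsilon=o(h^{3/2})$, possibly zero. Suppose that the zero set of the optimal state has measure zero and contains a regular point of nonzero curvature at which the adjoint state is nonzero and the constraint is inactive. Then the control error is shown to exceed $c\,h^{3/2}|\log h|^{1/4}$ on infinitely many meshes. Under uniqueness, nondegeneracy, curvature and second order conditions, the order $3/2$ is attained in mean square over the meshes, up to an arbitrarily small loss. For such problems with circular interfaces and $\epsilon=0$, the supremum of the orders valid on all meshes is exactly $2-\theta^*$, where $\theta^*$ is the exponent in the Gauss circle problem with arbitrary centre.

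**Key words.** Optimal control, nondifferentiability, finite difference method, lower error bounds, lattice points

**AMS subject classifications.** 49M25, 65N15, 11P21

## 1 Introduction

Let $\Omega=(0,1)^2$, with boundary $\Gamma$. A basic model in the control of nonsmooth elliptic equations is

$$\begin{array}{ll}\text{minimize}& J(y,u)=\frac12\int_\Omega(y-z_d)^2dx+\frac\alpha2\int_\Omega(u-u_d)^2dx\\ \text{subject to}&-\Delta y+\lambda y^+=u+g\ \text{ in }\Omega,\quad y=0\ \text{ on }\Gamma,\quad u\le q,\end{array}\tag{1.1}$$

where $y^+=\max(0,y)$, $\alpha,\lambda>0$ and $z_d,u_d,g,q\in C^2(\bar\Omega)$.

For an integer $n\ge2$, let $h=1/n$, let $\Omega_h=\Omega\cap h\mathbb Z^2$, and let $A$ be the five-point approximation of $-\Delta$ with zero boundary values. Write $(V,W)_h=h^2\sum_{\Omega_h}VW$, with norm $\|\cdot\|_h$, and let $\|\cdot\|_\infty$ be the maximum norm on $\Omega_h$. Functions are identified with their nodal values. Chen [5] approximated (1.1) by

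$$\begin{array}{ll}\text{minimize}& J_h(Y,U)=\frac12\|Y-z_d\|_h^2+\frac\alpha2\|U-u_d\|_h^2\\ \text{subject to}&AY+\lambda\phi_\epsilon(Y)=U+g,\quad U\le q,\end{array}\tag{1.2}$$

where $\phi_\epsilon(t)=\frac12(t+\sqrt{t^2+\epsilon^2})$ and $\epsilon\ge0$. Under nondegeneracy and regularity assumptions, [5] bounds the smoothing error on a fixed mesh by $O(\epsilon)$, and the error in the objective by $O(h^\gamma)+O(\epsilon)$ with $0<\gamma<1$. It leaves open how fast the discrete controls can approach the optimal control $u^*$, that is, how small

$$E_n=\|U-u^*\|_h$$

can be as $h$ and $\epsilon$ tend to zero.

Second order is a natural guess. It holds for linear unconstrained problems [3], and it was observed in [6] in tests of a related finite element scheme for the nonsmooth equation. Second order optimality conditions for this equation are studied in [13], and finite element upper bounds for a nonsmooth quasilinear problem in [8]. We know of no lower bound for $E_n$.

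The obstruction lies in the adjoint equation. Its coefficient is the indicator function of $\{y^*>0\}$, where $y^*$ is the optimal state, and sampling it at the nodes amounts to counting lattice points. Lattice point estimates have been used for quadrature errors in [18]. Two further difficulties arise here. First, the discrete interface is chosen by the optimization, and it might move so as to cancel the counting error. Second, the classical lower bounds [9, 14] and mean square estimates [12] let the dilation or the position of a domain vary continuously. For a given control problem the position is fixed and the dilation $n$ is an integer.

In this paper we take $\epsilon=o(h^{3/2})$, which includes $\epsilon=0$ and $\epsilon=h^2$. Larger smoothing parameters are not treated. Section 2 reduces the truncation errors to lattice sums and estimates these sums. The restriction to integer dilations is handled by a counting theorem of Beresnevich, Vaughan and Velani [2]. Section 3 contains three results.

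1. Suppose that $\{y^*=0\}$ has measure zero and contains a regular point of nonzero curvature at which the adjoint state is nonzero and $u^*<q$. Then $E_n\ge c\,h^{3/2}|\log h|^{1/4}$ for infinitely many $n$. This holds for every such problem and every choice of local solutions of (1.2).
2. Suppose that the solution is unique, has a compact regular interface of nonzero curvature, is nondegenerate at $\Gamma$, and satisfies a second order condition. Then, for global solutions of (1.2), the root mean square of $E_n$ over $N<n\le2N$ is at most $N^{-3/2+o(1)}$. It equals $N^{-3/2+o(1)}$ if the hypothesis in 1 also holds.
3. For the problems in 2 whose interface is a circle, and $\epsilon=0$, the supremum of the orders valid for all $n$ is $2-\theta^*$.

Here $\theta^*$ is the infimum of the exponents $\theta$ such that

$$\mathcal D(R,z):=\#\{j\in\mathbb Z^2:|j-z|\le R\}-\pi R^2=O(R^\theta)$$

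as $R\to\infty$, uniformly in $z\in\mathbb R^2$. It is known that $1/2\le\theta^*\le131/208$ [9, 10]; see [4] for recent work on the circle problem. The supremum in 3 therefore lies between $285/208$ and $3/2$. It equals $3/2$ if and only if Hardy's conjectured exponent $1/2$ holds uniformly in the centre.

## 2 Reduction to lattice sums

Throughout, $(y^*,u^*)$ is a local solution of (1.1) whose interface $\Sigma=\{x\in\Omega:y^*(x)=0\}$ has measure zero. For each $n$, $(Y,U)$ is a local solution of (1.2) with $0\le\epsilon=\epsilon_n=o(h^{3/2})$. Positive constants $C,c$ do not depend on $n$.

### 2.1 Optimality conditions and assumptions

Let $\chi=1_{\{y^*>0\}}$. The control-to-state map is Gâteaux differentiable at $u^*$ [6, Corollary 2.3]. Hence there is $p\in H^1_0(\Omega)$ with

$$-\Delta p+\lambda\chi p=y^*-z_d,\qquad u^*=\min(q,u_d-p/\alpha).\tag{2.1}$$

Put $\sigma=q-u_d+p/\alpha$ and $\mu=p+\alpha(u^*-u_d)$. Then $u^*=q-\sigma^+$ and $\mu=\alpha\min(\sigma,0)$. Odd reflection and $L^r$ elliptic regularity give $y^*,p\in H^2(\Omega)\cap C^{1,\gamma}(\bar\Omega)$ for all $\gamma<1$. Thus $\Delta y^*$ is Lipschitz, and $y^*\in C^{2,\gamma}_{loc}(\Omega)$ for all $\gamma<1$.

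Clarke's multiplier rule [7, Theorem 6.1.1] gives grid functions $P$ and $X$ with

$$AP+\lambda XP=Y-z_d,\qquad U=\min(q,u_d-P/\alpha),\qquad X\in\partial\phi_\epsilon(Y)\subseteq[0,1].\tag{2.2}$$

The multiplier of the objective cannot vanish, because $A+\lambda X$ is nonsingular.

The lower bounds use the following local assumption.

**(H1)** At some point $x^0\in\Sigma$ we have $\nabla y^*\ne0$, $p\ne0$ and $u^*<q$, and the curvature of $\Sigma$ is not zero.

The upper bounds use a global one.

**(H2)** The pair $(y^*,u^*)$ is the unique global solution of (1.1). The set $\Sigma$ is compact, and neither $\nabla y^*$ nor the curvature vanishes on it. Near $\Gamma$ we have $|y^*|\ge c\,\omega$, where $\omega=x_1(1-x_1)x_2(1-x_2)$. Finally,

$$\|w\|_{L^2}^2+\alpha\|v\|_{L^2}^2-\lambda\int_\Sigma\frac{p\,w^2}{|\nabla y^*|}\,ds>0\tag{2.3}$$

whenever $0\ne v\in L^2(\Omega)$, $\mu v=0$, $v\le0$ on $\{u^*=q\}$, and $w\in H^1_0(\Omega)$ solves $-\Delta w+\lambda\chi w=v$.

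Condition (2.3) is automatic if $p\le0$ on $\Sigma$. Example 3.1 satisfies both assumptions.

Consider a point of $\Sigma$ where $\nabla y^*$ and the curvature are nonzero. After a symmetry of the square, which preserves the grid, $\Sigma$ is locally a graph $x_2=f(x_1)$ over an open interval $I_1$, with $f''>0$ on $\bar I_1$ and $f\in C^{2,\gamma}(\bar I_1)$ for all $\gamma<1$. A *chart* is an open rectangle $B=I\times I'$ with $\bar B\subset\Omega$, $\bar I\subset I_1$ and $f(\bar I)\subset I'$, such that

$$y^*(x)=\kappa(x)(f(x_1)-x_2)\quad\text{on }\bar B,$$

with $\kappa$ continuous and nowhere zero.

Let $\psi(s)=s-\lfloor s\rfloor-\frac12$ for $s\notin\mathbb Z$, and $\psi=\frac12\operatorname{sign}\kappa$ on $\mathbb Z$. For real $a\in H^1_0(I_1)$, extended by zero, define

$$S_n(a,t)=\sum_i a(ih)\,\psi(nf(ih)+t).$$

Let $D_n(t)$ be the supremum of $|S_n(a,t)|$ over $a\in H^1_0(I)$ with $\|a\|_{H^1}\le1$, and put

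$$D_n^*=D_n(0)+\sup_{s\ge h}\frac1s\int_{-s}^sD_n(t)\,dt.$$

### 2.2 Truncation errors

Let $\tilde V$ be the sine polynomial of degree less than $n$ in each variable that interpolates a grid function $V$. The sine expansion and the positivity of $A$ give, for every grid function $0\le\xi\le1$,

$$\|V\|_\infty+\|\tilde V\|_{H^2}\le C\|AV\|_h\le C\|(A+\lambda\xi)V\|_h.\tag{2.4}$$

Let $T_l$ be convolution in $x_l$ with $h^{-1}(1-|x_l|/h)^+$, and let $T=T_1T_2$; see [11] for the use of these averages. The truncation errors are

$$\tau_1=Ay^*+\lambda(y^*)^+-u^*-g,\qquad\tau_2=Ap+\lambda\chi p-y^*+z_d.$$

**Lemma 2.1** *(i) Every pair satisfying the state equation in (1.2) obeys*

$$\|Y-y^*\|_\infty\le C(\|U-u^*\|_h+\epsilon+h^{7/4}).$$

*(ii) If (H2) holds, or if $V$ is supported in a fixed compact subset of a chart, then*

$$|(\tau_2+\lambda p\,(T\chi-\chi),V)_h|\le Ch^{7/4}\|AV\|_h.$$

*(iii) If $w\in H^2(\Omega)$ is supported in a fixed compact subset of a chart and $a(x)=w(x,f(x))$, then $\|a\|_{H^1}\le C\|w\|_{H^2}$ and*

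$$(T\chi-\chi,w)_h=(\operatorname{sign}\kappa)\,h^2S_n(a,0)+O(h^{7/4}\|w\|_{H^2}).$$

Proof: Fix $3/4<\gamma<1$ and split $A=A_1+A_2$ by coordinates. For $v=y^*$ and $v=p$ we have

$$Av+T\Delta v=A_1(v-T_2v)+A_2(v-T_1v),\qquad\|v-T_lv\|_\infty\le Ch^{1+\gamma}.\tag{2.5}$$

(i) We use the bounds

$$\|A^{-1}F\|_\infty\le C\log n\,(|F|,1)_h,\qquad\|A^{-1}A_lF\|_\infty\le C\log n\,\|F\|_\infty.$$

The first follows by summing the reciprocal eigenvalues of $A$. For the second, extend $F$ oddly and periodically. The symbol of $A^{-1}A_l$ is $\sin^2(\xi_l/2)/(\sin^2(\xi_1/2)+\sin^2(\xi_2/2))$ on $[-\pi,\pi]^2$, and it is needed only for $|\xi|\ge\pi h$. Its derivatives of order $k$ are $O(|\xi|^{-k})$. It is therefore a sum of $O(\log n)$ dyadic pieces whose kernels have bounded $\ell^1$ norm.

Next let $w\in C^{1,\gamma}(\bar\Omega)$ and $F=T(w^+)-w^+$. Jensen's inequality gives $F\ge-Ch^{1+\gamma}$. If $\Pi$ is bilinear interpolation, convexity gives $w^+\le\Pi(w^+)+Ch^{1+\gamma}$. The operator $T\Pi$ is a symmetric nine-point stencil with weights of sum one. In $\sum_{\Omega_h}(T\Pi(w^+)-w^+)$ all differences thus cancel, except $O(n)$ differences of size $O(h)$ at the boundary. Hence $(F,1)_h\le Ch^{1+\gamma}$, and so $(|F|,1)_h\le Ch^{1+\gamma}$.

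Apply this to $-\Delta y^*=q+g-\sigma^+-\lambda(y^*)^+$. With (2.5) we obtain $\|A^{-1}\tau_1\|_\infty\le Ch^{7/4}$. For some $0\le\xi\le1$,

$$(A+\lambda\xi)(Y-y^*+A^{-1}\tau_1)=U-u^*+\lambda\xi A^{-1}\tau_1-\lambda(\phi_\epsilon(Y)-Y^+).$$

Now (2.4) proves (i).

(ii) By (2.1) and (2.5), it suffices to estimate $T(\chi p)-p\,T\chi$. This is $O(h^{1+\gamma})$ at nodes whose averaging square does not meet $\Sigma$. It is $O(h)$ at the other $O(n)$ nodes in the support of $V$.

(iii) The first assertion is the trace theorem. The function $T\chi-\chi$ is nonzero only at $O(n)$ relevant nodes, all within $O(h)$ of the graph. Since $H^2\subset C^{0,3/4}$, we may replace $w(ih,jh)$ there by $a(ih)$.

Let $\kappa>0$, and sum along a column of the chart from an index $j_0$ well below the graph. The sums of $T\chi$ and $\chi$ are $nT_1f(ih)-j_0+\frac12$ and $\lceil nf(ih)\rceil-j_0$. Their difference is $\psi(nf(ih))+O(h)$. For $\kappa<0$, apply the same computation to $1-\chi$. ∎

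**Lemma 2.2** *Let $v\in C^{1,1}$ have compact support in $\Omega\cap\{u^*<q\}$. Suppose that (H2) holds or that this support lies in a chart. If $n$ is large and $E_n\le h$, then*

$$|(X-T\chi,pv)_h|\le C(E_n+\epsilon+h^{7/4}).$$

Proof: By (2.2) and (2.4), $P$ and $U$ are Hölder continuous on the grid, uniformly in $n$. Hence $E_n\le h$ forces $\|U-u^*\|_\infty=o(1)$. Near the support of $v$ we then have $U<q$ and $P-p=-\alpha(U-u^*)$. Test

$$A(P-p)+\lambda X(P-p)+\lambda(X-\chi)p=Y-y^*-\tau_2$$

with $v$, and use $\|Av\|_\infty\le C$ and Lemma 2.1(i), (ii). ∎

### 2.3 Estimates of the lattice sums

Fix a chart and a function $a_0\in C_c^\infty(I_1)$ with $a_0\ge1_I$. Extend $f$ to a $C^2$ function on $\mathbb R$ with $f''$ constant on each side of $I_1$. Define $x_s$ by $f'(x_s)=s$, and put

$$f^*(s)=sx_s-f(x_s),\qquad\nu_{km}=kf^*(m/k),\qquad e(s)=\exp(2\pi\sqrt{-1}\,s).$$

To $a\in H^1_0(I_1)$ we attach $b(s)=a(x_s)f''(x_s)^{-1/2}$. All sums over $(k,m)$ below have $k\ge1$ and $|m|\le C_0k$, where the integer $C_0$ exceeds $\sup_{I_1}|f'|$.

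**Lemma 2.3** *Let $0<\eta\le1$ and $\Psi(s)=\operatorname{Re}\sum_{k\ge1}c_ke(ks)$, with $|c_k|\le C\exp(-\eta k)/k$. Then*

$$\sum_ia(ih)\Psi(nf(ih))=n^{1/2}\operatorname{Re}Z_n(a,\Psi)+O\big((n/\eta)^{1/4}\|a\|_{H^1}\big),$$

*where*

$$Z_n(a,\Psi)=\sum_{k,m}c_kk^{-1/2}\,b(m/k)\,e(\tfrac18-n\nu_{km}).$$

Proof: Van der Corput's summation formula [16, Lemma 4.2] states that, if $F\in C^2$, $F'$ is monotone and $|F'|\le M\in\mathbb N$ on an interval, then on that interval

$$\sum_ie(F(i))=\sum_{|m|\le M}\int e(F(x)-mx)\,dx+O(\log(2+M)).$$

By partial summation,

$$\sum_ia(ih)e(knf(ih))=n\sum_m\int a(x)\,e\big(nk(f(x)-xm/k)\big)dx+O(\log(2+k)\|a\|_{H^1}).$$

Put $s=m/k$ and make the increasing substitution $f(x)-sx=-f^*(s)+u^2/2$. Taylor's formula shows that $u'$ lies between positive constants and that $u'=f''(x_s)^{1/2}+O(|x-x_s|^{3/4})$. From $uu''=f''-(u')^2$ we get $u''=O(|x-x_s|^{-1/4})$. Hence $\varphi(u)=a(x)/u'(x)$ satisfies $\|\varphi\|_{H^1}\le C\|a\|_{H^1}$ and $\varphi(0)=b(s)$. With $\Lambda=nk$,

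$$\begin{aligned}\int\varphi(u)e(\Lambda u^2/2)\,du&=\Lambda^{-1/2}e(\tfrac18)\int\hat\varphi(\xi)\,e(-\xi^2/(2\Lambda))\,d\xi\\&=\Lambda^{-1/2}e(\tfrac18)\,b(s)+O(\Lambda^{-3/4}\|a\|_{H^1}).\end{aligned}$$

The last step is the Cauchy–Schwarz inequality applied to $\int|\hat\varphi|\min(1,\xi^2/\Lambda)\,d\xi$. The total error for a given $k$ is $O((nk)^{1/4}\|a\|_{H^1})$. Multiply by $c_k$ and sum over $k$. ∎

We apply the lemma to translates of

$$\psi_\eta(s)=-\sum_{k\ge1}\exp(-\eta^2k^2)\frac{\sin2\pi ks}{\pi k}\quad\text{and}\quad Q^0_\eta(s)=2\pi\eta\sum_{k\ge1}\exp(-2\pi\eta k)\cos2\pi ks.$$

These functions satisfy

$$Q_\eta(s):=\pi\eta+Q_\eta^0(s)=\sum_{j\in\mathbb Z}\frac{\eta^2}{\eta^2+(s-j)^2},\qquad|\psi-\psi_\eta|\le2Q_\eta.\tag{2.6}$$

The identity is Poisson's formula. For the inequality, note that $\psi_\eta$ is the convolution of $\psi$ with a centred Gaussian of variance less than $\eta^2$, and that $\psi$ is affine between integers. Chebyshev's inequality gives $|\psi-\psi_\eta|(s)\le\min(1,\eta^2/\operatorname{dist}(s,\mathbb Z)^2)$.

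**Lemma 2.4** [2, Theorem 3] *Let $F\in C^{2,\gamma}$ on a compact interval, where $0<\gamma<1$ and $F''$ does not vanish. Let $L\ge1$, $0<t\le\frac12$, $\beta\in\mathbb R$ and $\delta>0$. The number of integer pairs $(k,m)$ with $L<k\le2L$, with $m/k$ in the interval, and with $\operatorname{dist}(kF(m/k)-\beta,\mathbb Z)<t$ is*

$$O\big(tL^2+t^{-1/2}L^{1/2+\delta}+t^{(\gamma-1)/2}L^{(3-\gamma)/2}\big).$$

The constant does not depend on $\beta$, which enters the proof in [2, Section 2] only through factors of modulus one.

**Lemma 2.5** *Let $N\ge2$, $N^{-2/3}\le\eta\le1$ and $|d_{km}|\le k^{-3/2}\exp(-\eta k)$. For every interval $\mathcal J\subseteq(N,2N]$, every $M\ge1$, $\beta\in\mathbb R$ and $\delta>0$,*

$$\Big|\sum_{n\in\mathcal J}e(n\beta)\sum_{k>M}\sum_md_{km}e(-n\nu_{km})\Big|\le C(NM^{-1/4}+N^{1/2}),\tag{2.7}$$

$$\sum_{N<n\le2N}\Big|\sum_{k,m}d_{km}e(-n\nu_{km})\Big|^2\le C_\delta N^{1+\delta}.\tag{2.8}$$

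Proof: Since $(f^*)''(s)=1/f''(x_s)$, Lemma 2.4 applies to $f^*$ for every $\gamma<1$. Take $t=1/(2L)$. Every arc of length $1/L$ in $\mathbb R/\mathbb Z$ then contains $\nu_{km}$ for $O_\delta(L^{1+\delta})$ pairs with $L\le k<2L$. Summing the geometric series, and absorbing a logarithm into $L^\delta$, we obtain

$$\sum_{L\le k<2L}\sum_m\Big|\sum_{n\in\mathcal J}e(n(\beta-\nu_{km}))\Big|\le C_\delta L^{1+\delta}(N+L).$$

With $\delta=1/4$, summation over dyadic $L\ge M$ bounds the left side of (2.7) by $C(NM^{-1/4}+\eta^{-3/4})$. This proves (2.7).

For (2.8), expand the square of one dyadic block, and let $\beta$ run through its $O(L^2)$ frequencies. The squared $\ell^2$ norm of the block is at most $C_\delta\exp(-2\eta L)L^\delta(N+L)$. Add the blocks by Minkowski's inequality. ∎

**Lemma 2.6** *For every $\delta>0$,*

$$D_n^*\le Cn^{2/3},\qquad\frac1N\sum_{N<n\le2N}(D_n^*)^2\le C_\delta N^{1+\delta}.$$

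*If the graph of $f$ over $I_1$ is a circular arc, then $D_n^*\le C_\delta n^{\theta^*+\delta}$.*

Proof: For $\|a\|_{H^1}\le1$ and $|a|\le Ca_0$, (2.6) and Lemma 2.3 give

$$|S_n(a,t)|\le C\Big(n\eta+(n/\eta)^{1/4}+n^{1/2}|Z_n(a,\psi_\eta(\cdot+t))|+n^{1/2}|Z_n(a_0,Q^0_\eta(\cdot+t))|\Big).\tag{2.9}$$

Trivially $|Z_n|\le C\eta^{-1/2}$. The choice $\eta=n^{-1/3}$ proves the first bound.

For the second take $\eta=N^{-1/2}$. Write $a(x)=\int_{I_1} a'(\xi)1_{\{x>\xi\}}d\xi$ on $I_1$. Then $|Z_n(a,\cdot)|^2$ is at most the integral over $\xi\in I_1$ of the same expression with $a$ replaced by the indicator function of $I_1\cap(\xi,\infty)$. This majorant does not depend on $a$, and (2.8) applies for each $\xi$. Thus $\sum_{N<n\le2N}D_n(t)^2\le C_\delta N^{2+\delta}$, uniformly in $t$. Since $D_n$ is periodic, the supremum in $D_n^*$ can be restricted, up to a constant factor, to $O(\log N)$ dyadic values of $s\le1$. The second bound follows.

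For the last bound fix $\theta^*<\theta\le1$ and $\zeta_0\in C_c^\infty(0,\infty)$. We claim that, for $L\ge1$, $R\ge2$ and $z\in\mathbb R^2$,

$$\Big|\sum_{\ell\in\mathbb Z^2}\zeta_0(|\ell|/L)\,e(\ell\cdot z-R|\ell|)\Big|\le CL^{3/2}R^{\theta-1/2}.\tag{2.10}$$

By Poisson's formula the sum equals $\sum_{j\in\mathbb Z^2}G(|j-z|)$, where

$$G(\rho)=2\pi L^2\int_0^\infty\zeta_0(s)\,e(-RLs)\,J_0(2\pi\rho Ls)\,s\,ds$$

and $J_0$ is the Bessel function. We have $\int_{\mathbb R^2}G(|x|)dx=0$, since $\zeta_0$ vanishes near zero. The sum therefore equals $-\int_0^\infty G'(\rho)\mathcal D(\rho,z)\,d\rho$.

For $x$ bounded away from zero, $J_0'(2\pi x)=\sum_\pm e(\pm x)j_\pm(x)$ with $j_\pm^{(l)}(x)=O(x^{-1/2-l})$. Use this representation if $\rho L\ge1$, and the smoothness of $J_0$ otherwise. Three integrations by parts give

$$|G'(\rho)|\le CL^{5/2}\rho^{-1/2}(1+L|\rho-R|)^{-3}.$$

Together with $|\mathcal D(\rho,z)|\le C(1+\rho)^\theta$, this proves (2.10).

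Now let the arc have centre $z$ and radius $r$. Then $\nu_{km}=mz_1-kz_2+r|\ell|$, where $\ell=(k,m)$. Mollifying $a$ at scale $n^{-2}$ changes $S_n(a,t)$ by $O(1)$, so we may assume also that $\|a\|_{H^2}\le Cn^2$. Take $\eta=n^{-1/2}$ and use a smooth dyadic partition of unity in $k$. Each sum $Z_n$ in (2.9) becomes

$$\sum_{L=1,2,4,\dots}\ \sum_{\ell\in\mathbb Z^2}\Phi_L(\ell/L)\,e(\ell\cdot z'-nr|\ell|),\qquad z'=(t+nz_2,-nz_1).$$

The functions $\Phi_L$ are supported in a fixed compact subset of $\mathbb R^2\setminus\{0\}$. They satisfy $\|\Phi_L\|_{H^l}\le CL^{-3/2}\exp(-\eta L/4)\,n^{2(l-1)}$ for $l=1,2$. Hence, for $0<\delta<1$,

$$\|\hat\Phi_L\|_{L^1}\le C_\delta\|\Phi_L\|_{H^{1+\delta}}\le C_\delta L^{-3/2}\exp(-\eta L/4)\,n^{2\delta}.$$

Choose $\zeta_0(|\cdot|)=1$ on the supports. Write $\Phi_L$ by Fourier inversion, which only shifts $z'$, and apply (2.10). We find $|Z_n|\le C_\delta n^{\theta-1/2+2\delta}\log n$. Now (2.9) completes the proof. ∎

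## 3 Order of convergence of the discretized problem

### 3.1 Lower bounds

**Theorem 3.1** *Suppose that $\Sigma$ has measure zero and (H1) holds. There is $c>0$ such that, for every sequence $\epsilon_n=o(h^{3/2})$ and every choice of local solutions of (1.2), the following hold.*

*(i) For every $\delta>0$ and all large $N$, at least $N^{1-\delta}$ integers $n\in(N,2N]$ satisfy $E_n\ge c\,h^{3/2}$.*

*(ii) Infinitely many $n$ satisfy $E_n\ge c\,h^{3/2}|\log h|^{1/4}$.*

Proof: Take a chart around $x^0$ in which $p\ne0$ and $u^*<q$. Choose $v\in C_c^\infty(B)$ with $pv\ge0$ and $pv(x^0)>0$, and let $a(x)=(pv)(x,f(x))$. The associated function $b$ is continuous, nonnegative and not identically zero.

*Step 1: a small error bounds a lattice sum.* Let $N$ be large, $N<n\le2N$ and $N^{-2/3}\le\eta\le N^{-1/3}$. Suppose that

$$E_n+\epsilon+h^{7/4}\le\eta h.\tag{3.1}$$

Then $\|Y-y^*\|_\infty\le C\eta h$. Since $|\phi_\epsilon'(t)-1_{\{t>0\}}|\le\epsilon^2/(4t^2)$ for $t\ne0$, the nodes in $B$ satisfy

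$$|X-\chi|(ih,jh)\le\frac{C\eta^2}{\eta^2+(j-nf(ih))^2}.$$

This bound covers every position of the discrete interface allowed by (3.1). Lemmas 2.1(iii) and 2.2 give

$$|S_n(a,0)|\le Cn\eta+C\sum_ia_0(ih)Q_\eta(nf(ih)).$$

By (2.6), there are constants $C_1,C_2$, independent of $\eta$ and $N$, such that (3.1) implies

$$G(n):=-n^{-1/2}\sum_i\big[a(ih)\psi_\eta(nf(ih))+C_1a_0(ih)Q_\eta^0(nf(ih))\big]\le C_2n^{1/2}\eta.\tag{3.2}$$

*Step 2: averages of $G$.* This step does not use (3.1). Put

$$F_M(n)=\sum_{k\le M}\sum_mb_{km}\cos(2\pi n\nu_{km}+\pi/4),\qquad b_{km}=\frac{b(m/k)}{\pi k^{3/2}}\ge0.$$

Lemma 2.3 expands $G(n)$ with error $O(N^{-1/12})$. The coefficients of $-\psi_\eta$ are $e(-\frac14)/(\pi k)+O(\eta)$, and those of $Q^0_\eta$ are $O(\eta)$. The terms with $k\le M$ therefore sum to $F_M(n)+O(\eta M^{3/2})$.

Call a finite sum $K(n)=\sum_\beta K_\beta e(n\beta)$ *positive* if all $K_\beta\ge0$ and $K(n)\ge0$ for all $n$. For such $K$, for $1\le M\le N^{1/6}$ and for intervals $\mathcal J\subseteq(N,2N]$, (2.7) gives

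$$\Big|\sum_{n\in\mathcal J}K(n)(G(n)-F_M(n))\Big|\le CK(0)NM^{-1/4}.\tag{3.3}$$

Moreover, (2.8) gives

$$\sum_{N<n\le2N}G(n)^2\le C_\delta N^{1+\delta}.\tag{3.4}$$

*Step 3: proof of (i).* Fix a pair with $b_{km}>0$, and let $K(n)=1+\cos2\pi n\nu_{km}$. The mean of $\cos(2\pi n\beta+\pi/4)$ over $(N,2N]$ tends to $1/\sqrt2$ for $\beta\in\mathbb Z$, and to zero otherwise. For fixed $M\ge k$, the mean of $KF_M$ thus tends to a limit of at least $b_{km}/(2\sqrt2)$. Fixing $M$ large in (3.3), we obtain $c_1>0$ such that

$$\sum_{N<n\le2N}K(n)G(n)\ge c_1N$$

for all large $N$, uniformly in $\eta$.

Take $\eta=c_2N^{-1/2}$ with $c_2=c_1/(6C_2)$. By (3.2), the integers satisfying (3.1) contribute at most $c_1N/2$ to this sum. By (3.4) and the Cauchy–Schwarz inequality, at least $c_\delta N^{1-\delta}$ integers violate (3.1). Each of them has $E_n\ge c_2h^{3/2}/2$. As $\delta$ is arbitrary, (i) follows.

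*Step 4: proof of (ii).* We combine a resonance argument, in the spirit of [15], with the weights of Vietoris [17]. For large $\Lambda$ put

$$w_n=\binom{2n}{n}4^{-n}\exp(-n/\Lambda),\qquad\langle F\rangle=\sum_{n\ge0}w_nF(n).$$

The number $\langle e(n\beta)\rangle=(1-\exp(-1/\Lambda)e(\beta))^{-1/2}$ has argument in $[-\pi/4,\pi/4]$. Consequently, for every positive $K$ and every real $\beta$,

$$\langle K(n)\cos(2\pi n\beta+\pi/4)\rangle\ge0.\tag{3.5}$$

Let $K$ be the product of the factors $1+\cos2\pi n\nu_{km}$ over the pairs with $k\le c_3(\log\Lambda)^{1/2}$. Fix $c_3>0$ so small that $K(0)\le\Lambda^{1/200}$. The constant coefficient of $K$ is at least one, so $\langle K\rangle\ge\langle1\rangle\ge\Lambda^{1/2}$.

For one of these pairs write $t=2\pi n\nu_{km}$ and $K=(1+\cos t)K_1$. Then

$$K\cos(t+\tfrac\pi4)=K_1\Big[\cos(t+\tfrac\pi4)+\tfrac12\cos(2t+\tfrac\pi4)+\tfrac1{2\sqrt2}\Big].$$

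By (3.5) and $K\le2K_1$, the weighted sum of this expression is at least $\langle K\rangle/(4\sqrt2)$. All other pairs contribute nonnegative terms to $\langle KF_M\rangle$. Also $\sum_{k\le L}\sum_mb_{km}\ge cL^{1/2}$ for large $L$. With $M=\Lambda^{1/24}$ and $l=(\log\Lambda)^{1/4}$, we conclude that

$$\langle KF_M\rangle\ge c_4\,l\,\langle K\rangle.\tag{3.6}$$

Suppose that $E_n\le c_5h^{3/2}|\log h|^{1/4}$ for all large $n$, with $c_5>0$. If $\Lambda^{1/4}\le N\le\Lambda^2$, then (3.1) holds on $(N,2N]$ with $\eta=2c_5lN^{-1/2}$. Hence $G\le3C_2c_5l$ there. Set $x_n=K(n)(F_M(n)-3C_2c_5l)$. We use (3.3) on dyadic intervals above $\Lambda^{1/4}$, and $|F_M|\le CM^{1/2}$ below. This gives

$$\sum_{n\le j}x_n\le CK(0)\big(\Lambda^{1/4}M^{1/2}+jM^{-1/4}\big)\qquad(j\le\Lambda^2).$$

For $j>\Lambda^2$ the same sum is at most $CK(0)M^{1/2}j$. The weights decrease, $w_j\le\exp(-j/\Lambda)$, and $\langle1\rangle\le C\Lambda^{1/2}$. Partial summation yields

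$$\langle x_n\rangle\le CK(0)\Lambda^{1/2-1/96}=o(\langle K\rangle).$$

Comparison with (3.6) gives $c_5\ge c_4/(3C_2)$. This proves (ii). ∎

With the exact control inserted, the scheme reproduces $y^*$ up to $o(h^{3/2})$, by Lemma 2.1(i). The loss in Theorem 3.1 is therefore caused by the optimization.

### 3.2 Upper bounds

Under (H2), cover $\Sigma$ by finitely many charts. Choose smooth functions $\zeta\ge0$, one compactly supported in each chart, whose sum is one near $\Sigma$. From now on $D_n^*$ denotes the sum of the corresponding quantities over the charts.

**Theorem 3.2** *Suppose that (H2) holds, that $\epsilon_n=o(h^{3/2})$, and that $(Y,U)$ are global solutions of (1.2). Then*

$$E_n+\|Y-y^*\|_\infty\le C\big(h^2D_n^*+h^{3/2}|\log h|^{1/2}\big).\tag{3.7}$$

*In particular, $E_n=O(h^{4/3})$, and for every $\delta>0$,*

$$\Big(\frac1N\sum_{N<n\le2N}E_n^2\Big)^{1/2}\le C_\delta N^{-3/2+\delta}.\tag{3.8}$$

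*If (H1) also holds, the left side of (3.8) equals $N^{-3/2+o(1)}$.*

Proof: By Lemmas 2.1(i) and 2.6 and Theorem 3.1(i), it suffices to prove (3.7) for $E_n$. We use a contradiction argument of the kind familiar for smooth problems; see [1].

*Step 1: convergence.* Let $\hat Y$ be the discrete state for the control $u^*$. By Lemma 2.1(i),

$$J_h(Y,U)\le J_h(\hat Y,u^*)\to J(y^*,u^*).$$

Extend grid controls by constants on the squares of side $h$ centred at the nodes, and by zero elsewhere. By (2.4), along a subsequence $U$ converges weakly in $L^2$ and $\tilde Y$ converges weakly in $H^2$, hence uniformly. Testing the state equation with smooth functions shows that the limit is feasible for (1.1). By lower semicontinuity and uniqueness it is $(y^*,u^*)$, and $\|U-u_d\|_h\to\|u^*-u_d\|_{L^2}$. Hence $E_n\to0$.

*Step 2: a limiting direction.* Suppose that, along a subsequence, $E=E_n$ satisfies

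$$h^2D_n^*+h^{3/2}|\log h|^{1/2}=o(E).$$

Put $V=U-u^*$, $W=Y-y^*$ and $\hat W=\hat Y-y^*$. Then $\|\hat W\|_\infty=o(E)$. Also $(A+\lambda\xi)(Y-\hat Y)=V$, where $0\le\xi\le1$ and $\xi\to\chi$ locally uniformly in $\Omega\setminus\Sigma$. Passing to a subsequence, we have $V/E\rightharpoonup v$ in $L^2$ and $\|W/E-w\|_\infty\to0$, where

$$\|v\|_{L^2}\le1,\qquad w\in H^2\cap H_0^1,\qquad-\Delta w+\lambda\chi w=v.$$

Furthermore, $v\le0$ on $\{u^*=q\}=\{\sigma\le0\}$. Indeed, $V\le\sigma^+$ at the nodes. If $\sigma(x)<0$, then $\sigma^+$ eventually vanishes at the node nearest to $x$. At almost every $x$ with $\sigma(x)=0$ we have $\nabla\sigma(x)=0$, so $\sigma^+=O(h^{7/4})=o(E)$ at that node. Thus $(V/E)^+\to0$ almost everywhere on $\{\sigma\le0\}$, and hence weakly there.

Define $\mathcal R_\epsilon(y,s)=\phi_\epsilon(y+s)-y^+-1_{\{y>0\}}s$. The state equation reads

$$AW+\lambda\chi W+\lambda\mathcal R_\epsilon(y^*,W)=V-\tau_1.$$

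Test it with $p$ and use the definition of $\tau_2$. This gives

$$\begin{aligned}J_h(Y,U)-J_h(y^*,u^*)={}&(\mu,V)_h+\tfrac12\|W\|_h^2+\tfrac\alpha2E^2\\&-\lambda(p,\mathcal R_\epsilon(y^*,W))_h-(\tau_2,W)_h-(p,\tau_1)_h.\end{aligned}$$

Subtract the same identity for $(\hat Y,u^*)$. Lemma 2.1(ii), (iii) and (2.4) give

$$|(\tau_2,Y-\hat Y)_h|\le C(h^2D_n^*+h^{7/4})E=o(E^2).$$

Therefore

$$(\mu,V)_h+\tfrac12\|W\|_h^2+\tfrac\alpha2E^2\le\lambda\big(p,\mathcal R_\epsilon(y^*,W)-\mathcal R_\epsilon(y^*,\hat W)\big)_h+o(E^2).\tag{3.9}$$

*Step 3: the nonsmooth term.* We show that

$$E^{-2}(p,\mathcal R_\epsilon(y^*,W))_h\to\frac12\int_\Sigma\frac{p\,w^2}{|\nabla y^*|}\,ds.\tag{3.10}$$

The same proof applies to $\hat W$, with limit zero.

For almost every $s>0$, the number of integers $j$ with $|j-z|\le s$ is $2s-\psi(z+s)+\psi(z-s)$. Put $z=nf(ih)$. Sum over $i$ against a nonnegative cutoff equal to one on the projection of $\operatorname{supp}\zeta$, and average over $nt\le s\le2nt$. For the nodes above this projection we get

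$$h^2\#\{x:|x_2-f(x_1)|\le t\}\le C(t+h^2D_n^*)\le Ct\qquad(t\ge E).\tag{3.11}$$

Away from $\Sigma$, the inequality $|y^*|\le t\le1$ implies $\omega\le Ct$, and hence $|p|\le C\operatorname{dist}(x,\Gamma)\le Ct^{1/2}$. There are at most $Cn^2t\log(2/t)$ such nodes, by comparison with the area under a hyperbola. Their contribution to $(|p|,1_{\{|y^*|\le t\}})_h$ is $O(t^{3/2}\log(2/t))$. Altogether, $(|p|,1_{\{|y^*|\le t\}})_h\le Ct$ for $t\ge E$.

Since $0\le\phi_\epsilon(s)-s^+\le\min(\epsilon,\epsilon^2/|s|)$, a dyadic decomposition shows that replacing $\mathcal R_\epsilon$ by $\mathcal R_0$ costs $O(\epsilon E+\epsilon^2\log n)=o(E^2)$. Since $0\le\mathcal R_0(y,s)\le|s|1_{\{|y|\le|s|\}}$, the nodes away from $\Sigma$ then contribute $o(E^2)$.

It remains to treat $(\zeta p,\mathcal R_0(y^*,W))_h$ in one chart. Regard $a=\zeta p|\kappa|$ and $\beta=w/\kappa$, evaluated on the graph, as functions of $x_1$. There $\kappa=-\partial_2y^*$, so $a\in C_c^1(I)$. Given $\delta>0$, choose a finite smooth partition of unity $(\xi_l)$ on $\bar I$ and constants $\beta_l$ with $|\beta-\beta_l|\le\delta$ on $\operatorname{supp}\xi_l$.

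In the part weighted by $\xi_l$, replace $\zeta p$ and $\kappa$ by their values on the graph, and replace $W$ by $E\kappa\beta_l$. On each of $\{y>0\}$ and $\{y\le0\}$, $\mathcal R_0(y,s)$ is a 1-Lipschitz function of $y+s$. By (3.11), these replacements cost $O(\delta E^2)+o(E^2)$.

Integrating the jumps of the indicator function gives

$$\sum_{j\in\mathbb Z}\mathcal R_0(\kappa h(z-j),\kappa hs)=|\kappa|h\int_0^s\big(t-\psi(z+t)+\psi(z)\big)dt.$$

The modified sum therefore equals

$$\sum_l\Big[\frac{E^2\beta_l^2}2\,h\sum_i(\xi_la)(ih)-h^3\int_0^{nE\beta_l}\big(S_n(\xi_la,t)-S_n(\xi_la,0)\big)dt\Big].$$

The integral terms are $O_\delta(Eh^2D_n^*)=o(E^2)$. Divide by $E^2$, let $n\to\infty$, and then let $\delta\to0$. The limit is

$$\frac12\int_Ia\beta^2dx_1=\frac12\int_\Sigma\frac{\zeta p\,w^2}{|\nabla y^*|}\,ds.$$

Summation over the charts proves (3.10).

*Step 4: conclusion.* We have $\mu V\ge0$ at every node. By (3.9) and (3.10), $(\mu,V)_h=O(E^2)$. Hence $\int\mu v=0$, and since $\mu v\ge0$, we get $\mu v=0$. Dividing (3.9) by $E^2$ gives

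$$\|w\|_{L^2}^2+\alpha-\lambda\int_\Sigma\frac{p\,w^2}{|\nabla y^*|}\,ds\le0.$$

If $v\ne0$, this contradicts (2.3), because $\|v\|_{L^2}\le1$. If $v=0$, then $w=0$, and it contradicts $\alpha>0$. ∎

By Chebyshev's inequality, (3.8) implies that $E_n\le h^{3/2-\delta}$ for all $n$ outside a set of density zero. For circular interfaces, the next subsection identifies what can happen on the remaining meshes.

### 3.3 Problem (1.2) and the circle problem

**Example 3.1** For all $\alpha,\lambda>0$ and every closed disc $\{|x-z|\le r\}\subset\Omega$, there are data in $C^\infty(\bar\Omega)$ with the following properties. Assumptions (H1) and (H2) hold, $\Sigma$ is the circle $|x-z|=r$, and $\{y^*>0\}$ is the open disc. Moreover, $u^*<q$ everywhere, and $p\in C^{1,1}$ is negative on the closed disc.

The proof is given in the Appendix.

**Theorem 3.3** *Fix $\alpha,\lambda>0$ and let $\epsilon=0$. Let $s^*$ be the supremum of the numbers $s$ such that $E_n=O(h^s)$ for every problem satisfying (H2) whose interface is a circle, and for every choice of global solutions of (1.2). The implied constant may depend on the problem. Then*

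$$s^*=2-\theta^*.$$

*The value is the same if only $C^\infty$ data are admitted.*

Proof: Lemma 2.6 and (3.7) give $s^*\ge2-\theta^*>1$. Theorem 3.1 and Example 3.1 give $s^*\le3/2$. Let $1<s<s^*$. We show that $\theta^*\le2-s$, using only the problems of Example 3.1.

For such a problem, choose $\zeta\in C_c^\infty(\{p<0\})$ equal to one near the closed disc. Lemma 2.2 with $v=\zeta/p$ gives, for large $n$,

$$(X,\zeta)_h=(T\chi,1)_h+O(h^s)=\pi r^2+O(h^s).$$

By Lemma 2.1(i), $\|Y-y^*\|_\infty=O(h^s)$. On the support of $\zeta$ we therefore have $X=\chi$, except within distance $O(h^s)$ of the circle. Since $0\le X\le1$, there is an integer $C$ such that, for all $n$,

$$\begin{aligned}h^2\#\{x\in h\mathbb Z^2:|x-z|<r-Ch^s\}&\le\pi r^2+Ch^s,\\ h^2\#\{x\in h\mathbb Z^2:|x-z|\le r+Ch^s\}&\ge\pi r^2-Ch^s.\end{aligned}\tag{3.12}$$

The first count is lower semicontinuous in $(z,r)$, and the second is upper semicontinuous. For fixed $C$, the parameters satisfying (3.12) for all $n$ thus form a closed set. By Baire's theorem, one of these sets contains an open ball of $\mathbb R^3$.

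Let $z'\in\mathbb R^2$ be arbitrary and let $R$ be large. Choose $n$ comparable to $R$, and $z\in h(z'+\mathbb Z^2)$, so that both points $(z,hR\pm Ch^s)$ lie in this ball. Then (3.12) gives

$$\#\{j:|j-z'|<R\}\le\pi R^2+C'R^{2-s},\qquad\#\{j:|j-z'|\le R\}\ge\pi R^2-C'R^{2-s},$$

with $C'$ independent of $z'$ and $R$. Letting the radius decrease to $R$ in the first inequality, we obtain $|\mathcal D(R,z')|\le C'R^{2-s}$. Hence $\theta^*\le2-s$. ∎

## References

[1] N. Arada, E. Casas and F. Tröltzsch, Error estimates for the numerical approximation of a semilinear elliptic control problem, Comput. Optim. Appl., 23 (2002) 201-229.

[2] V. Beresnevich, R.C. Vaughan and S. Velani, Inhomogeneous Diophantine approximation on planar curves, Math. Ann., 349 (2011) 929-942. Numbering as in arXiv:0903.2817.

[3] A. Borzì, K. Kunisch and D.Y. Kwak, Accuracy and convergence properties of the finite difference multigrid solution of an optimal control optimality system, SIAM J. Control Optim., 41 (2003) 1477-1497.

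[4] X. Cen, X. Gao, C. Zhang and J. Zhang, A new bound for the Gauss circle problem, arXiv:2610.21730, 2026.

[5] X. Chen, Finite difference smoothing solution of nonsmooth constrained optimal control problems, manuscript, Hirosaki University, 22 April 2004.

[6] C. Christof, C. Clason, C. Meyer and S. Walther, Optimal control of a non-smooth semilinear elliptic equation, Math. Control Relat. Fields, 8 (2018) 247-276. Numbering as in arXiv:1705.00939.

[7] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[8] C. Clason, V.H. Nhu and A. Rösch, Numerical analysis of a nonsmooth quasilinear elliptic control problem: II. Finite element discretization and error estimates, arXiv:2303.03060, 2023.

[9] G.H. Hardy, On Dirichlet's divisor problem, Proc. London Math. Soc. (2), 15 (1916) 1-25.

[10] M.N. Huxley, Exponential sums and lattice points III, Proc. London Math. Soc. (3), 87 (2003) 591-609.

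[11] B.S. Jovanović and E. Süli, Analysis of Finite Difference Schemes, Springer, London, 2014.

[12] D.G. Kendall, On the number of lattice points inside a random oval, Quart. J. Math. Oxford, 19 (1948) 1-26.

[13] V.H. Nhu, On the no-gap second-order optimality conditions for a non-smooth semilinear elliptic optimal control, Optimization, 71 (2022) 4289-4319.

[14] W.G. Nowak, An Ω-estimate for the lattice rest of a convex planar domain, Proc. Roy. Soc. Edinburgh Sect. A, 100 (1985) 295-299.

[15] K. Soundararajan, Extreme values of zeta and L-functions, Math. Ann., 342 (2008) 467-486.

[16] R.C. Vaughan, The Hardy-Littlewood Method, Second Edition, Cambridge University Press, 1997.

[17] L. Vietoris, Über das Vorzeichen gewisser trigonometrischer Summen, Sitzungsber. Österr. Akad. Wiss., 167 (1958) 125-135.

[18] Y. Zhong, K. Ren, O. Runborg and R. Tsai, Error analysis for the implicit boundary integral method, arXiv:2312.07722, 2023.

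## Appendix: Proof of Example 3.1

Let $\rho=|x-z|$ and $\chi=1_{\{\rho<r\}}$. Near $\rho=r$, solve the linear radial system

$$-\Delta y^*+\lambda\chi y^*=-p/\alpha,\qquad-\Delta p+\lambda\chi p=y^*,$$

with $y^*=0$, $\partial_\rho y^*=-1$, $p=-1$ and $\partial_\rho p=0$ at $\rho=r$. The solution is $C^{1,1}$, and it is smooth off the circle. On a thin annulus, $p<0$ and $y^*$ has the sign of $r-\rho$.

Using cutoff functions, extend both functions from a thinner annulus to $\bar\Omega$, smoothly off the circle. Choose the extension of $y^*$ to have the sign of $r-\rho$ throughout $\Omega$ and to equal $-\omega$ near $\Gamma$. Choose the extension of $p$ to be nonpositive, negative on the closed disc, and zero near $\Gamma$. Put

$$u_d=0,\qquad u^*=-p/\alpha,\qquad g=-\Delta y^*+\lambda(y^*)^+-u^*,\qquad z_d=y^*+\Delta p-\lambda\chi p,$$

and let $q$ be a constant larger than $\max u^*$. The functions $g$ and $z_d$ vanish near the circle, so all data belong to $C^\infty(\bar\Omega)$.

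Let $(y^*+w,u^*+v)$ be feasible for (1.1). Testing the difference of the state equations with $p$ gives

$$J(y^*+w,u^*+v)-J(y^*,u^*)=\tfrac12\|w\|_{L^2}^2+\tfrac\alpha2\|v\|_{L^2}^2-\lambda\int_\Omega p\,\mathcal R_0(y^*,w)\,dx\ge\tfrac\alpha2\|v\|_{L^2}^2.$$

Hence $(y^*,u^*)$ is the unique global solution. Condition (2.3) holds because $p\le0$. The remaining requirements of (H1) and (H2) hold by construction. ∎
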